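# Arithmetic Collapse in Disordered Fibonacci Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve, for every $0<\epsilon<1$, the random sequence that obeys $x_{n+1}=x_n+x_{n-1}$ with probability $1-\epsilon$ and $x_{n+1}=x_n+x_{n-2}$ otherwise. A run of exactly three errors resets the ratio of consecutive elements to $3/2$. This yields convergent series for the ratio distribution, the Lyapunov exponent, and the variance. The probability that an integer $N$ appears is below $N^{-1-c}$ for almost all $N$, while its maximum over $[X,2X]$ lies between two stretched exponentials in $\ln X$. We then consider any two integer linear recursions of different orders whose characteristic polynomials are coprime, the longer one being nondegenerate. Up to finitely many exceptions, we determine the primes that eventually divide all elements of their random mixture, whatever the initial values. There are infinitely many such primes, so the mixture almost surely contains only finitely many prime numbers.

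---

The Fibonacci numbers have a rigid arithmetic. Neighbors are coprime, new prime factors keep appearing, and infinitely many elements are believed to be prime [1]. Random versions of the sequence have been studied mainly for their growth [2–4].

Ben-Naim and Krapivsky [5] modeled imperfect sunflowers by a recursion with an occasional index error,

$$
x_{n+1}=\begin{cases}x_n+x_{n-1}&\text{with probability }1-\epsilon,\\ x_n+x_{n-2}&\text{with probability }\epsilon,\end{cases}\tag{1}
$$

with independent choices and $x_0=0$, $x_1=x_2=1$. They computed the Lyapunov exponent $\beta=\lim n^{-1}\ln x_n$ to first order in $\epsilon$, predicted Gaussian fluctuations, and left three problems open. The first is to find $\beta$ and the distribution of $r_n=x_n/x_{n-1}$ at general $\epsilon$. The second is to locate the singularities of this distribution. The third is to find the probability $p(N)$ that a given integer $N$ occurs.

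Exact solutions are known when one rule erases the past by itself. This happens for the doubling error $x_{n+1}=2x_n$, solved in [5] and studied further by Bercu and Gamboa [6]. It also happens for products of $2\times2$ matrices with a factor of rank one [7,8]. The two matrices behind (1), however, have ranks two and three.

We show that (1) has a hidden reset, so the renewal method of these papers applies (Theorem 1). The reset makes $x_n$ a product of many small integers, and $p(N)$ extremely uneven (Theorem 2). We then prove that a weaker form of this collapse occurs in any mixture of two coprime recursions of different orders, provided the longer is nondegenerate (Theorem 3). Throughout, $0<\epsilon<1$, angle brackets denote averages, and $q$ is a prime. The positive constants $c,C$ may depend on $\epsilon$ and on the rules.

Suppose the last two elements are $b,a$, in this order. One normal step followed by three errors produces

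$$
a+b,\qquad a+2b,\qquad 2(a+b),\qquad 3(a+b).\tag{2}
$$

The final ratio is $3/2$, regardless of the history.

To exploit (2), we cut the sequence into blocks. A block of type $j\ge0$ consists of a normal step and the maximal run of $j$ errors following it. We count $x_2=x_1+x_0$ as a normal step. The types are then independent, with probabilities $w_j=(1-\epsilon)\epsilon^j$. Define row vectors

$$
\xi_{-2}=(0,1),\quad \xi_{-1}=(1,0),\quad \xi_0=(1,1),\quad \xi_j=\xi_{j-1}+\xi_{j-3}.
$$

The elements of a block are $\xi_0(a,b)^T,\dots,\xi_j(a,b)^T$. Thus the block acts on $(a,b)^T$ by the matrix $M_j$ with rows $\xi_j$ and $\xi_{j-1}$:

$$
M_0=\begin{pmatrix}1&1\\1&0\end{pmatrix},\quad
M_1=\begin{pmatrix}1&2\\1&1\end{pmatrix},\quad
M_2=\begin{pmatrix}2&2\\1&2\end{pmatrix},\quad
M_3=v\,\xi_0,\quad v=\begin{pmatrix}3\\2\end{pmatrix}.
$$

A *cycle* is a possibly empty word $W=(j_1,\dots,j_m)$ of types different from 3, followed by a block of type 3. Write $w_W=\prod w_{j_i}$ and $M_W=M_{j_m}\cdots M_{j_1}$. The probability, duration, and multiplier of the cycle are

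$$
\mu_W=w_3w_W,\qquad \tau_W=4+\sum_i(j_i+1),\qquad Y_W=\xi_0M_Wv .
$$

Cycle number 0 starts from $v_0=(1,0)^T$, and its multiplier is $Y_0=\xi_0M_Wv_0$. At the end of cycle $i$, the last two elements form the vector

$$
Y_0\,Y_1\cdots Y_i\;v,\tag{3}
$$

and the pairs $(Y_i,\tau_i)$ with $i\ge1$ are independent and identically distributed.

A step at most doubles the sequence, so $5\le Y\le2^\tau$. The durations have exponential tails. A cycle has $1/w_3$ blocks on average, and a block has mean length $1/(1-\epsilon)$. By Wald's identity, cycles are completed at the rate

$$
\rho=1/\langle\tau\rangle=\epsilon^3(1-\epsilon)^2 .
$$

The empty word has $(Y,\tau)=(5,4)$ and the word $(0)$ has $(Y,\tau)=(8,5)$. These durations are coprime, so by the renewal theorem the probability that a cycle ends at step $n$ tends to $\rho$. Consider the event that, at step $n$, the current cycle has completed the word $W$ and made $j$ errors in the next block. Its probability tends to $\rho w_W\epsilon^j$. These limits sum to one, so the convergence holds in total variation.

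The initial cycle and the unfinished one contribute $O(\ln n)$ to $\ln x_n$, almost surely. The same is true for the exponent $\nu_q(x_n)$ of $q$ in $x_n$. The law of large numbers and the central limit theorem for renewal-reward processes, applied to (3), now give the first result.

**Theorem 1.** *For the sequence (1), the law of $r_n$ converges in total variation to the purely atomic distribution*

$$
P(r)=\rho\sum_W\sum_{j\ge0}w_W\,\epsilon^j\,\delta\!\left(r-\frac{\xi_jM_Wv}{\xi_{j-1}M_Wv}\right).\tag{4}
$$

*Almost surely $n^{-1}\ln x_n\to\beta$, and $(\ln x_n-\beta n)/\sqrt n$ converges in law to a centered Gaussian of variance $\sigma^2$, where*

$$
\beta=\rho\sum_W\mu_W\ln Y_W,\qquad
\sigma^2=\rho\sum_W\mu_W(\ln Y_W-\beta\tau_W)^2 .\tag{5}
$$

*Moreover, $\nu_q(x_n)/n\to\beta_q=\rho\langle\nu_q(Y)\rangle$ almost surely, and $\beta=\sum_q\beta_q\ln q$.*

The variance is positive because $5^5\ne8^4$. Every $\beta_q$ is positive because the words $(0,\dots,0)$ have the Fibonacci numbers $5,8,13,\dots$ as multipliers.

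Equation (4) lists the singularities, and all are rational. Their closure $\mathcal C$ has Hausdorff dimension below one, in agreement with the fractal picture in [5]. To see this, let $\phi_j$ be the Möbius map of $[1,2]$ into itself defined by $M_j$. By the Perron–Frobenius theorem, these maps converge uniformly to a constant. Hence $\mathcal C$ is covered by $\bigcup_j\phi_j(\mathcal C)$ and one extra point.

In the coordinate $\ln r$, a positive matrix with rows $(a,b)$ and $(a',b')$ has Lipschitz constant at most $|ab'-a'b|/(\sqrt{ab'}+\sqrt{a'b})^2$. The derivative of $\phi_0$ has modulus $1/(1+r)$. The constants $L_j$ for $j=0,\dots,4$ are therefore at most $0.5,\ 0.172,\ 0.172,\ 0,\ 0.056$.

The determinants $d_j=\det M_j$ satisfy $d_j=d_{j-3}-d_{j-2}$, with $d_5,d_6,d_7=2,3,-5$. Induction gives $|d_j|\le3(4/3)^{j-5}$ for $j\ge5$, and $\xi_j\ge1.4^{\,j-4}(4,5)$ for $j\ge4$. Thus $L_j\le0.027\,(0.69)^{j-5}$ for $j\ge5$, and $\sum_jL_j<0.99$. It follows that $\sum_jL_j^s<1$ for some $s<1$. Iterating the cover gives $\dim\mathcal C\le s$.

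We now turn to the membership probability. For a vector $y$ and $s>0$, set

$$
U_y=\sum_{W,j}w_W\epsilon^j(\xi_jM_Wy)^{-s},\qquad Z_y=\sum_W\mu_W(\xi_0M_Wy)^{-s}.
$$

Summing over cycles gives

$$
\sum_{n\ge2}\langle x_n^{-s}\rangle=U_{v_0}+\frac{Z_{v_0}U_v}{1-Z_v}.\tag{6}
$$

No value above 1 is repeated. Thus for $N\ge2$, the probability $p(N)$ is exactly the coefficient of $N^{-s}$ in (6), a weighted count of the ordered factorizations of $N$. The sequence always grows at least exponentially, so Theorem 1 and dominated convergence give

$$
\sum_{N\le X}p(N)\sim\beta^{-1}\ln X .
$$

This suggests $p(N)\approx1/(\beta N)$. The second result shows how far that is from the truth.

**Theorem 2.** *For the sequence (1) there are exponents $0<\theta_-\le\theta_+<1$, depending on $\epsilon$, such that for all large $X$*

$$
\exp\!\big[-(\ln X)^{\theta_+}\big]\le\max_{X\le N\le2X}p(N)\le\exp\!\big[-(\ln X)^{\theta_-}\big].\tag{7}
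$$

*Almost surely, for all large $n$, every prime up to $n^{\theta_-}$ divides $x_n$, while $x_n$ has at most $n^{\theta_+}$ distinct prime factors and none above $n^C$. For small $\epsilon$ one can take*

$$
1-\theta_-=O(\epsilon^2),\qquad 1-\theta_+=\frac{\epsilon^2}{3\ln(1/\epsilon)} .
$$

We first prove the claims involving $\theta_+$. Since $\sum_{j\ne3}w_j<1$, there is $0<\theta<1$ with $\sum_{j\ne3}w_j^\theta<1$. Then $\sum_W\mu_W^\theta$ converges. For small $\epsilon$ the choice $1-\theta=\epsilon^2/[2\ln(1/\epsilon)]$ works, because

$$
\sum_{j\ge0}w_j^\theta=\frac{(1-\epsilon)^\theta}{1-\epsilon^\theta}=1+\big(\tfrac12+o(1)\big)\epsilon^3,\qquad w_3^\theta\ge(1-\epsilon)\epsilon^3 .
$$

At most $Cn^\theta$ words have $\mu_W\ge1/n$, and the other words have total probability at most $Cn^{\theta-1}$. Apply the Chernoff bound and the exponential tail of $\tau$. With probability $1-O(n^{-2})$, cycles $0,\dots,n$ use at most $Cn^\theta$ distinct words, and each lasts at most $C\ln n$ steps. On this event, (3) shows that each of $x_1,\dots,x_n$ has the form

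$$
y_1^{m_1}\cdots y_l^{m_l},\qquad l\le Cn^\theta,\quad y_i\le n^C,\quad m_i\le n .\tag{8}
$$

The Borel–Cantelli lemma gives the two upper bounds on prime factors, for any $\theta_+>\theta$.

At most $\exp(Cn^\theta\ln n)$ integers have the form (8). Since a step at most doubles the sequence, it always enters $[X,2X]$, and it does so by time $n=\lceil C\ln X\rceil$. Some integer in this interval is therefore hit with probability at least $\frac12\exp(-Cn^\theta\ln n)$. This proves the lower bound in (7).

For the claims involving $\theta_-$, we need many primes to divide multipliers. We use a standard consequence of Selberg's theorem [9]. Let $V_1,V_2$ be the upper and lower unitriangular $2\times2$ matrices with off-diagonal entry 1. There is an absolute constant $c_*>0$ such that, for every prime $q$ and every function $h$ of mean zero on the projective line over $\mathbb F_q$,

$$
\|V_1h-h\|^2+\|V_2h-h\|^2\ge c_*\|h\|^2 .
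$$

For odd $q$, the matrices $M_0,M_1,M_2$ permute this line. Let $\mathcal T$ be their average with weights $w_j/(1-\epsilon^3)$. We have $M_0M_1=M_0^2V_1$ and $M_1M_0=M_0^2V_2$. For probabilities $\pi_i$ and unit vectors $h_i$,

$$
\Big\|\sum_i \pi_ih_i\Big\|^2=1-\sum_{i<i'}\pi_i\pi_{i'}\|h_i-h_{i'}\|^2 .
$$

Hence $\|\mathcal T^2\|^2\le1-\eta$ on functions of mean zero, where $\eta=c_*\epsilon(1-\epsilon)^4$.

Given a large $Q$, let $L$ be the least even integer exceeding $4\eta^{-1}\ln(4Q+2)$. For odd $q\le2Q$, the norm of $\mathcal T^L$ on functions of mean zero is at most $1/(2q+2)$. Every transition probability of $\mathcal T^L$ is therefore at least $1/(2q+2)$.

Call a word *marked* if it lies in $\{0,1,2\}^L$. The prime $q$ divides $Y_W$ when $M_W$ carries the line of $v$ to the kernel of $\xi_0$. Thus, for all odd $q\le 2Q$,

$$
\operatorname{Prob}(W\text{ is marked and }q\mid Y_W)\ge\frac{w_3(1-\epsilon^3)^L}{4Q+2}\ge c\,Q^{-1-\alpha},\tag{9}
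$$

where $\alpha=-4\eta^{-1}\ln(1-\epsilon^3)$. At weak disorder, $\alpha=O(\epsilon^2)$.

Put $\theta_-=1/(1+2\alpha)$, fix $\vartheta$ with $\theta_-<\vartheta<1/(1+\alpha)$, and take $Q=m^\vartheta$. By (9), an odd prime $q\le2Q$ divides none of $Y_1,\dots,Y_m$ with probability at most $\exp(-cm^{1-\vartheta(1+\alpha)})$. This is summable over $q$ and $m$. About $\rho n$ cycles are completed by time $n$, and $\beta_2>0$. So all primes up to $n^{\theta_-}$ eventually divide $x_n$.

Next we bound the probability that $Y_1\cdots Y_m$ takes a prescribed value. We use the classical device of extracting fair coins, and sample each cycle in two stages. For every marked $W$, the cycle receives the label $W$ with probability $2w_3\mu_W$. In that case a fair coin chooses between $W$ and the empty word. This uses mass $w_3\mu_W\le\mu_W$ at $W$, and total mass at most $w_3=\mu_\emptyset$ at the empty word. Unlabeled cycles are drawn from the leftover mass.

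Let $\mathcal P$ be the set of primes in $[Q,2Q]$. A marked word has $Y_W\le2^{3L+4}$, so its multiplier has at most $K$ prime factors in $\mathcal P$, with $K\ge1$ independent of $Q$. Apply (9) and a union bound over subsets of $\mathcal P$. For large $m$, the probability that half or more of $\mathcal P$ divides no label's multiplier is at most

$$
2^{|\mathcal P|}\exp\!\big(-c\,m\,|\mathcal P|\,Q^{-1-\alpha}\big)\le2^{-|\mathcal P|}.
$$

Otherwise the vectors $(\nu_q(Y_W))_{q\in\mathcal P}$ of the labels have rank at least $|\mathcal P|/(2K)$, since the supports of a basis cover all their supports. Fix everything except the coins belonging to a basis. Different outcomes of these coins give different products. Consequently

$$
\max_N\operatorname{Prob}(Y_1\cdots Y_m=N)\le2^{1-|\mathcal P|/(2K)}\le\exp(-c\,m^\vartheta/\ln m).\tag{10}
$$

Multiplying by further independent factors preserves this bound.

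Finally, take $m=\lfloor c\ln N\rfloor$ with $c$ small. Reaching $N$ within cycles $0,\dots,m$ requires $\tau_0+\dots+\tau_m\ge\log_2N$, which has probability at most a negative power of $N$. If $N$ occurs later, then $N=Y_0Y_1\cdots Y_i\,z$ with $m\le i\le\log_5N$, where $z$ is one of $\tau_{i+1}$ numbers determined by cycle $i+1$. Conditioning on that cycle and on $Y_0$, we obtain

$$
p(N)\le N^{-c}+\langle\tau\rangle(\log_5N)\exp(-c\,m^\vartheta/\ln m).
$$

This is the upper bound in (7), and Theorem 2 is proved.

The identity (2) is special, and one might expect the collapse to disappear when the rules change. In fact, divisibility by many primes survives in great generality. Consider two recursions with integer coefficients and different orders,

$$
x_n=\sum_{i=1}^ka_ix_{n-i},\qquad x_n=\sum_{i=1}^kb_ix_{n-i},\qquad a_k=0\ne b_k,\quad k\ge2 .\tag{11}
$$

They are chosen independently with probabilities $1-\epsilon$ and $\epsilon$, starting from arbitrary integers. Let $f(t)=t^k-\sum a_it^{k-i}$ and $g(t)=t^k-\sum b_it^{k-i}$, and let $R$ be their resultant. Define integers $\kappa_i$ by the expansion at infinity

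$$
f(t)/g(t)=\sum_{i\ge0}\kappa_it^{-i}.\tag{12}
$$

As usual, $g$ is *nondegenerate* if no ratio of two distinct roots is a root of unity.

Let $A$ and $B$ be the companion matrices of the two rules, acting on the last $k$ elements with the oldest listed first. Call $q$ *absorbing* if some product of $A$'s and $B$'s vanishes modulo $q$. Since there are finitely many states modulo $q$, this is equivalent to saying that, for all initial values, $q$ almost surely divides every late element. Two rules of equal order have no absorbing primes except possibly divisors of their last coefficients. The third result shows that unequal orders behave in the opposite way.

**Theorem 3.** *(a) Suppose $R\ne0$ and $g$ is nondegenerate. With finitely many exceptions, a prime is absorbing if and only if it divides some $\kappa_i$. Infinitely many primes are absorbing. If $a_1=b_1$, or if the orders differ by at least two, then all but finitely many primes are absorbing.*

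*(b) For the rules $x_n=x_{n-1}+x_{n-j}$ and $x_n=x_{n-1}+x_{n-k}$ with any $2\le j<k$, a prime is absorbing if and only if it does not divide $R$. Here $R\ne0$ unless $j\equiv k\equiv5\pmod 6$. For $k=j+1$, which includes (1), every prime is absorbing.*

*(c) In case (a), and in case (b) with $R\neq0$, the sequence almost surely has only finitely many prime elements. Moreover, for some $c>0$ we have $p(N)\le N^{-1-c}$ for all but $O(X^{1-c})$ positive integers $N\le X$.*

The proof uses the fact that $A-B$ has rank one, as in the theory of hypergeometric groups [10]. We work over $\mathbb Q$ with $R\ne0$, or over $\mathbb F_q$ with $q\nmid R$. Since $f(0)=0$, the coefficient $b_k$ divides $R$, so $B$ is invertible. Let $e=(1,0,\dots,0)^T$, and let $\ell$ be the last row of $(B-A)/b_k$. Then $A=B(I-e\ell)$ and $\ell e=1$. For $i\in\mathbb Z$, put

$$
e_i=B^ie,\qquad \ell_i=\ell B^{-i},\qquad J_i=e_i\ell_i,\qquad \Pi_i=I-J_i=B^{i-1}AB^{-i}.
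$$

Thus $\Pi_i$ projects onto $\ker\ell_i$ along $e_i$. The determinant formula for a rank-one perturbation gives $\kappa_i=\ell B^ie$. We use this to define $\kappa_i$ for negative $i$ as well, so that $\ell_ie_{i'}=\kappa_{i'-i}$. In particular,

$$
\kappa_1=b_1-a_1,\qquad \kappa_{-1}=-a_{k-1}/b_k .\tag{13}
$$

The vectors $e_1,\dots,e_k$ form a triangular basis. The $\ell_i$ span the dual space. Otherwise their common kernel would contain an eigenvector of $B$ over the algebraic closure. On it $A$ and $B$ would agree, and $f$ and $g$ would share a root.

Let $H=\ker\ell$. The restriction of $\Pi_0\Pi_i$ to $H$ is

$$
\gamma_i=I-u_i\ell_i,\qquad u_i=e_i-\kappa_ie\in H,\qquad \ell_iu_i=1-\kappa_i\kappa_{-i}.\tag{14}
$$

A *transvection* of $H$ is a map $I+u\varphi$, where $u\in H$ and $\varphi\in H^*$ are nonzero and $\varphi u=0$.

Let $\Sigma$ be the semigroup generated by $A$ and $B$ modulo $q$. There $B$ has finite order. Hence $\kappa_i$ is periodic, and $\Sigma$ contains $B^{-1}$ and all the $\Pi_i$. Every element of $\Sigma$ is a power of $B$ times a product of projections. If no $\kappa_i$ vanishes, each projection is injective on the image of every other. All ranks are then at least $k-1$, and $q$ is not absorbing. The following lemma supplies the converse.

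**Lemma.** *Let $q\nmid R$, and suppose some $\kappa_i$ vanishes modulo $q$. Then $q$ is absorbing if $k=2$. For $k\ge3$ it is absorbing provided that, modulo $q$,*

*(i) the indices $i$ with $\kappa_i\ne0$ generate $\mathbb Z$, and*

*(ii) some product of the $\gamma_i$ is a transvection of $H$.*

If $\kappa_i=0$, then $e_i\in H$, and $\Pi_i\Pi_0$ has rank $k-2$. This settles $k=2$. In general, the least rank $r$ in $\Sigma$ is at most $k-2$. Suppose $r\ge1$.

We first show that the exterior powers $\Lambda^rS$, $S\in\Sigma$, span all endomorphisms of $\Lambda^r\mathbb F_q^k$. This is an analogue for projections of Steinberg's theorem on reflection groups [11]. Their span $\mathcal A$ is an algebra with identity. For a matrix $Z$, define

$$
D(Z)(y_1\wedge\dots\wedge y_r)=\sum_l y_1\wedge\dots\wedge Zy_l\wedge\dots\wedge y_r .
$$

If $Z$ has rank one, then $\Lambda^r(I+Z)=I+D(Z)$. In particular $D(J_i)\in\mathcal A$. For every $Z$,

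$$
D(J_iZ\Pi_i)=D(J_i)\,D(Z)\,\Lambda^r\Pi_i .\tag{15}
$$

Indeed, both sides vanish on $e_i\wedge\Lambda^{r-1}\ker\ell_i$, and both equal $D(J_iZ)$ on $\Lambda^r\ker\ell_i$.

The matrix $J_iZJ_i$ is a multiple of $J_i$. By (15), $D(Z)\in\mathcal A$ therefore implies $D(J_iZ)\in\mathcal A$. Now

$$
J_i\,e_{i'}\ell_l=\kappa_{i'-i}\,e_i\ell_l .
$$

Starting from $J_l$, and using (i) and the periodicity of the indices, we find $D(e_i\ell_l)\in\mathcal A$ for all $i,l$. Thus $D(Z)\in\mathcal A$ for all $Z$. For the matrix units $E_{il}$, products of the $D(E_{ii})$ project onto single basis wedges, and the $D(E_{il})$ connect all these wedges. So $\mathcal A$ is the full algebra.

Choose $E\in\Sigma$ of rank $r$. Then $\Lambda^rE=\omega\omega^*$ for a vector $\omega$ and a covector $\omega^*$. By minimality, every $ESE$ has rank $r$, which means that

$$
\omega^*(\Lambda^rS)\,\omega\ne0\qquad\text{for all }S\in\Sigma.\tag{16}
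$$

By (ii), $\Sigma$ contains $T=(I+u\varphi)\Pi_0$, where $I+u\varphi$ is a transvection of $H$. For $m\ge1$ we have $T^m=(I+mu\varphi)\Pi_0$, so

$$
\Lambda^rT^m=\Lambda^r\Pi_0+mG,\qquad G=D(u\varphi)\,\Lambda^r\Pi_0 .
$$

Take $y\in H$ with $\varphi y=1$. Since $r\le k-2$, there are independent vectors $u,h_1,\dots,h_{r-1}$ in $\ker\varphi\subset H$. The map $G$ sends $y\wedge h_1\wedge\dots\wedge h_{r-1}$ to $u\wedge h_1\wedge\dots\wedge h_{r-1}$, so $G\neq0$.

Because $\mathcal A$ is full, there are $S,S'\in\Sigma$ with $\omega^*(\Lambda^rS)\,G\,(\Lambda^rS')\,\omega\ne0$. Then $\omega^*\Lambda^r(ST^mS')\,\omega$ is a nonconstant affine function of $m$ modulo $q$. It vanishes for some $1\le m\le q$, contradicting (16). Hence $r=0$, and the lemma is proved.

For the rules in (b), the expansion (12) gives

$$
\kappa_0=1,\qquad\kappa_1=\dots=\kappa_{j-1}=0,\qquad\kappa_j=\dots=\kappa_{k-1}=-1 .
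$$

The relation $B^k=B^{k-1}+I$ gives $\kappa_{i-k}=\kappa_i-\kappa_{i-1}$, so $\kappa_{1-k}=\kappa_{j-k}=-1$. The indices $j$, $j-k$, and $k-1$ generate $\mathbb Z$, which is (i).

Also $\kappa_{k-1}\kappa_{1-k}=1$, so $\ell_{k-1}u_{k-1}=0$ by (14). The vector $u_{k-1}=(B^{k-1}+I)e=B^ke$ is nonzero. The covector $\ell_{k-1}=\ell(B-I)$ agrees with $\ell B$ on $H$. It is nonzero there, since $\ell B\ne0$ and $\ell Be=0$. Thus $\gamma_{k-1}$ is a transvection, and every $q\nmid R$ is absorbing.

If $q\mid R$, then $f$ and $g$ share a root $t$ over the algebraic closure of $\mathbb F_q$, and $t\ne0$ because $g(0)=-1$. Both matrices multiply $(1,t,\dots,t^{k-1})^T$ by $t$, so no product vanishes.

Finally, $f-g=1-t^{k-j}$. A common complex root must satisfy $|t|=|t-1|=1$, so $t=\exp(\pm \mathrm i\pi/3)$. This forces $j\equiv k\equiv5\pmod 6$. For $k=j+1$ we get $R=\pm g(1)=\pm1$. Part (b) follows.

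Part (a) uses three published theorems.

- A nondegenerate linear recurrence sequence over $\mathbb Q$ that is not identically zero has finitely many zeros (Skolem–Mahler–Lech [1]).
- A nondegenerate integer recurrence sequence of minimal order at least two has infinitely many primes dividing its nonzero terms (Pólya [1,12]).
- A finitely generated Zariski-dense subgroup of $SL_2(\mathbb Q)$ reduces onto $SL_2(\mathbb F_q)$ for all large $q$ (strong approximation [13]).

Since the $e_i$ and the $\ell_i$ span, the sequence $\kappa_i$ has minimal polynomial $g$. Hence it has infinitely many prime divisors. It is also nonzero for all large $|i|$, which gives (i) for large $q$. In view of (13) and the lemma, it remains to prove (ii) for $k\ge3$ and large $q$.

Let $s_i=\kappa_i\kappa_{-i}$, so that $\gamma_iu_i=s_iu_i$. If $s_i=\pm1$ for all large $i$, then all late $\kappa_i$ would be units of $\mathbb Z[1/b_k]$, contrary to Pólya's theorem. So $s_i\notin\{0,\pm1\}$ for infinitely many $i>0$.

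Fix one such $i$. By Skolem–Mahler–Lech, a nonzero covector annihilates only finitely many $e_{i'}$, and a nonzero vector is annihilated by only finitely many $\ell_{i'}$. We can therefore choose a second such index $i'$ with

$$
\ell_{i'}u_i\ne0,\qquad \ell_iu_{i'}=(\ell_i\Pi_0)e_{i'}\ne0,\qquad e_{i'}\notin\operatorname{span}(e,e_i).
$$

The vectors $u_i,u_{i'}$ span a plane $F\subset H$. The group $\Gamma$ generated by $\gamma_i$ and $\gamma_{i'}$ preserves $F$ and acts trivially on $H/F$. Its reduction modulo a large prime is a finite group, so every element of the reduction is a product of the generators without inverses. It suffices to find a transvection in this reduction. There are two cases.

Suppose $\ell_i$ and $\ell_{i'}$ are independent on $F$. Their common kernel in $H$ is a complement of $F$, fixed pointwise by $\Gamma$. On $F$, each generator has real eigenvalues of different moduli, and the four eigenlines are distinct. By the ping-pong argument, high powers of the generators generate a free group of rank two. Its commutator subgroup contains a free subgroup of $SL(F)$ of rank two, which is Zariski dense. Strong approximation gives a transvection modulo every large $q$.

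Suppose instead that a nonzero $y\in F$ is annihilated by both covectors. Then $\Gamma$ fixes $y$, and $y,u_i$ is a basis of $F$. The commutator of the generators has the form

$$
\chi=I+y\psi_1+u_i\psi_2,\qquad \psi_1y=0,\quad\psi_2|_F=0 .
$$

The generators do not commute on $F$, because $\gamma_{i'}$ moves the line of $u_i$. Hence $\psi_1u_i\ne0$. If $\psi_2=0$, then $\chi$ is a transvection. Otherwise we use $\gamma_i\chi\gamma_i^{-1}=I+y(\psi_1\gamma_i^{-1})+s_iu_i\psi_2$, whose commutator with $\chi$ is

$$
[\chi,\gamma_i\chi\gamma_i^{-1}]=I+(s_i-s_i^{-1})(\psi_1u_i)\,y\psi_2 .
$$

This is a transvection. In either event it remains one modulo every large $q$, and (a) is proved.

For (c), fix an absorbing prime $q$ and a word in $A,B$ that vanishes modulo $q$. Cut time into intervals of the length of this word. Each interval carries the word independently with a fixed positive probability, and each occurrence contributes a factor $q$ to all later elements. By the Chernoff bound,

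$$
\operatorname{Prob}\big(q^{\lfloor cn\rfloor}\nmid x_n\big)\le Ce^{-cn}.\tag{17}
$$

Almost surely $q^2$ divides all late elements, so only finitely many are prime.

Since $|x_n|\le C^{n+1}$, reaching a large $X$ takes at least $c\ln X$ steps. Choose $c'>0$ small. By (17), the sum of $p(N)$ over those $N\in[X,2X]$ not divisible by $q^{\lfloor c'\ln X\rfloor}$ is at most a negative power of $X$. The excluded multiples also form a proportion at most a negative power of $X$. Markov's inequality and a sum over dyadic intervals complete the proof of Theorem 3.

To summarize, the index-error sequence (1) regenerates at every disorder strength. Its ratio distribution, growth rate, and fluctuations are given by the series (4) and (5), and its membership probabilities by (6). Almost every integer is far less likely to appear than the average $1/(\beta N)$ suggests, while a sparse set of integers appears with probability $N^{-o(1)}$. The loss of prime elements does not depend on the exact reset. It occurs whenever two coprime recursions of different orders are mixed, provided the longer is nondegenerate.

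Several questions remain. The exponents in (7) do not coincide, although at weak disorder both are $1-\epsilon^{2+o(1)}$. Is there a single true exponent? We have also not shown that $p(N)>0$ for every $N$.

Finally, for which delays $k$ does the Fibonacci rule, mixed with $x_n=x_{n-1}+x_{n-k}$, have an exact reset, meaning a product of rank one? There is none when $k\equiv2\pmod3$, since every Fibonacci solution modulo 2 then obeys both rules. There is one for $k=6$, since five errors applied after the Fibonacci string $-3,2,-1,1,0,1$ give $-2,0,-1,0,0$. The answer therefore depends on the arithmetic of the delay itself.

---

[1] G. Everest, A. van der Poorten, I. Shparlinski, and T. Ward, *Recurrence Sequences* (AMS, Providence, 2003).

[2] D. Viswanath, Math. Comp. **69**, 1131 (2000).

[3] C. Sire and P. L. Krapivsky, J. Phys. A **34**, 9065 (2001).

[4] É. Janvresse, B. Rittaud, and T. de la Rue, Probab. Theory Relat. Fields **142**, 619 (2008).

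[5] E. Ben-Naim and P. L. Krapivsky, *Weak disorder in Fibonacci sequences*, arXiv:cond-mat/0603117.

[6] B. Bercu and F. Gamboa, *On random Binomial-Fibonacci sequences*, arXiv:2609.37020.

[7] R. Lima and M. Rahibe, *Exact Lyapunov exponent for infinite products of random matrices*, arXiv:chao-dyn/9407013.

[8] P. Duarte, M. Durães, T. Graxinha, and S. Klein, *Random 2D linear cocycles II: statistical properties*, arXiv:2505.00146.

[9] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures* (Birkhäuser, Basel, 1994), Sec. 4.4.

[10] F. Beukers and G. Heckman, Invent. Math. **95**, 325 (1989).

[11] N. Bourbaki, *Lie Groups and Lie Algebras*, Ch. V, §2, Exercise 3.

[12] G. Pólya, J. Reine Angew. Math. **151**, 1 (1921).

[13] C. R. Matthews, L. N. Vaserstein, and B. Weisfeiler, Proc. London Math. Soc. **48**, 514 (1984).
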